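# An Asymptotically Exact Conic Model for Probabilistic Set Covering with Correlations from Bounded Bernoulli Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the worst-case probability $f$ that an item is left uncovered when only the marginal and pairwise probabilities of the covering coefficients are known. We assume that these data are consistent with some Bernoulli mixture whose conditional probabilities lie in $[\eta,1-\eta]$. The worst case is still taken over all distributions that match the data. Let $d$ be the Mahalanobis distance from the mean vector to the face of the unit cube on which coverage fails. We prove that $1/f$ equals $1+d^2$ up to an additive error bounded in terms of $\eta$ alone, for any number of columns and mixture components. As $d\to\infty$, the largest possible error tends to exactly $1/(4\eta^2)$. Hence, for such data, a compact mixed-integer second-order cone model represents the ambiguous covering constraint with risk level $\epsilon$ up to a change of $O(\epsilon^2)$ in that level. On the same class, the model of Ahmed and Papageorgiou can be unable to certify a failure probability below $4/29$ although $f$ is arbitrarily small.

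**Keywords:** ambiguous chance constraint, Bernoulli mixture, Chebyshev inequality, second-order cone programming, set covering.

## 1 Introduction

We study the ambiguous probabilistic set covering problem of Ahmed and Papageorgiou [1],

$$\begin{aligned}\min_x\quad&\sum_{j\in N}c_jx_j\\ \text{s.t.}\quad&f_i(x)\le\epsilon_i\qquad\forall\,i\in M\\&x\in S\subseteq\{0,1\}^n,\end{aligned}\tag{1}$$

in which $N=\{1,\dots,n\}$ indexes the columns, $M$ indexes the rows, and $f_i(x)$ is the worst-case probability that the selected columns fail to cover row $i$. Dropping the row index, let the Bernoulli variable $\tilde a_j$ indicate that column $j$ covers the row. The data are $p_j=\mathbb P[\tilde a_j=1]$ and $p_{ij}=\mathbb P[\tilde a_i=\tilde a_j=1]$ for $i,j\in N$. With $\mathcal D_2$ denoting the family of all distributions on $\{0,1\}^n$ that match these data,

$$f(x):=\max_{\mu\in\mathcal D_2}\ \mathbb P_\mu\Big[\sum_{j\in N}\tilde a_jx_j=0\Big].\tag{2}$$

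For example, the columns may be sensors that act independently once the weather is fixed. If weather state $\ell$ has probability $\pi_\ell$, and sensor $j$ then detects the target with probability $p_{j\ell}$, the vector $\tilde a$ follows a *Bernoulli mixture*. Ahmed and Papageorgiou replace $f$ by an explicit upper bound and test the resulting model on data from mixtures with all $p_{j\ell}$ between $0.1$ and $0.9$. Their benchmark is a modeler who knows the whole mixture. This leaves open a basic question: *what is $f$ itself on data of this kind?* The answer separates the loss due to incomplete information from the loss due to the formulation.

**Definition 1** *For $\eta\in(0,1/2]$, the data are* $\eta$-bounded *if $\mathcal D_2$ contains a Bernoulli mixture with $\eta\le p_{j\ell}\le1-\eta$ for all $j$ and $\ell$.*

The mixture need not be known and may have any number of states. In particular, an arbitrary random 0-1 vector yields $\eta$-bounded data once its coordinates are flipped independently with probability $\eta$.

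Let $\Sigma=(p_{ij}-p_ip_j)$ be the covariance matrix, where $p_{jj}=p_j$. Define

$$F(x):=\{z\in[0,1]^n:\ z_j=0\text{ if }x_j=1\},\qquad d(x)^2:=\min_{z\in F(x)}(z-p)^T\Sigma^{-1}(z-p).\tag{3}$$

Thus $d(x)$ is found by solving a convex quadratic program in $n$ variables, whereas (2) is a linear program in $2^n$ variables. Our main result is that, for $\eta$-bounded data,

$$1+d(x)^2\ \le\ \frac1{f(x)}\ \le\ 1+d(x)^2+\frac{1+o(1)}{4\eta^2}\qquad\text{as }d(x)\to\infty.\tag{4}$$

For fixed $\eta$, the term $o(1)$ is uniform in $n$, in the data and in $x$. The constant $1/(4\eta^2)$ is best possible.

For unrestricted data, deciding whether $\mathcal D_2$ is nonempty is NP-complete [14]. Kaski et al. [8] recently showed that optimal bounds on a union are NP-hard to compute from intersection probabilities of order at most two. The literature has therefore concentrated on valid inequalities. These include the bounds of Dawson and Sankoff [5], of Gallot [7] and Kounias [9], and of Kuai et al. [11], the last of which is used in [1]. Yang et al. [17] give weighted refinements and numerical comparisons.

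The left inequality in (4) is classical. It is the Chebyshev inequality of Marshall and Olkin [12] for a convex set, and it reduces to the Gallot–Kounias bound when all columns are selected. It is tight if distributions on all of $\mathbb R^n$ are allowed [3, 12], which underlies the conic reformulations of chance constraints in [4, 18]. The extremal distributions in those results are not binary in general, so they give no lower bound on $f$. Our contribution is the right inequality.

The closest earlier results concern independent data with identical marginals. For these, $f$ is known exactly; see Benjamini et al. [2] and Ramachandra and Natarajan [15]. Peled et al. [13] show, more generally, that the continuous moment problem approximates the discrete one for $k$-wise independent bits with a common mean. These arguments use symmetry to reduce the problem to one dimension. For pairwise independent events with unequal marginals, [15] determines the largest probability of the union, whereas (2) concerns the smallest. We know of no earlier result of the form (4) that allows unequal marginals and general correlations.

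We prove the following for $\eta$-bounded data.

1. The value $1/(1+d(x)^2)$ is always within a factor $O(1/\eta)$ of $f(x)$, and this order is best possible.

2. The difference $1/f(x)-1-d(x)^2$ is bounded by a function of $\eta$, and it satisfies the sharp estimate (4).

3. Consequently, one second-order cone constraint and $O(n)$ linear constraints per row represent (1) up to a change of $O(\epsilon_i^2)$ in each $\epsilon_i$, for fixed $\eta$. Neither the model of [1] nor any bound that ignores the unselected columns approximates $f$ within a constant factor.

The threshold beyond which we prove the sharp constant in (4) is large, and we make no claim about computational performance.

Section 2 presents the conic model and compares it with that of [1]. Section 3 constructs distributions with a large failure probability. Section 4 refines the construction to prove (4), and Section 5 returns to problem (1).

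**Assumptions and Notation.** Unless stated otherwise, the data are $\eta$-bounded. We set $\gamma:=\eta(1-\eta)\ge\eta^2$ and $Q_\tau:=[\tau,1-\tau]^n$. Let $\theta\in Q_\eta$ be the random vector that equals $(p_{j\ell})_{j\in N}$ with probability $\pi_\ell$. It has mean $p$, and $\Sigma-\operatorname{Cov}\theta$ is diagonal with entries $\mathbb E[\theta_j(1-\theta_j)]\ge\gamma$. Hence $\Sigma\succeq\gamma I$.

We write $\|\cdot\|$ for the Euclidean and spectral norms, and put

$$\|z\|_*:=(z^T\Sigma^{-1}z)^{1/2},\qquad\|z\|_\circ:=\max_j\frac{|z_j|}{\sqrt{p_j(1-p_j)}}.$$

The Cauchy–Schwarz inequality $|y^Tz|\le(y^T\Sigma y)^{1/2}\|z\|_*$ and $\Sigma\succeq\gamma I$ give

$$\|z\|_\circ\le\|z\|_*\le\gamma^{-1/2}\|z\|,\qquad\|z\|_\circ\le\gamma^{-1/2}\|z\|_\infty.\tag{5}$$

The diagonal part of a matrix $B$ is $\operatorname{Diag}B$, and $z_H$ is $z$ with the coordinates outside $H$ set to zero. A *random sign* is uniform on $\{-1,1\}$. Apart from one Gaussian vector in Appendix A, all random vectors take finitely many values.

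## 2 A Conic Model

In this section, we express the constraint $d(x)\ge\kappa$ in conic form and compare it with the existing model. The first proposition is standard, and we include its short proof.

**Proposition 1** *For $x\in\{0,1\}^n$ we have $f(x)\le1/(1+d(x)^2)$. Moreover, with $\bar y_j:=((\Sigma^{-1})_{jj})^{1/2}$, we have $d(x)\ge\kappa$ if and only if there are $y,t\in\mathbb R^n$ such that*

$$p^Ty-\sum_{j\in N}t_j\ge\kappa,\qquad y^T\Sigma y\le1,\qquad t_j\ge0,\quad t_j\ge y_j-\bar y_jx_j\quad\forall\,j\in N.\tag{6}$$

**Proof:** By the minimax theorem,

$$d(x)=\max_{y^T\Sigma y\le1}\ \min_{z\in F(x)}y^T(p-z)=\max_{y^T\Sigma y\le1}\Big\{p^Ty-\sum_{j:\,x_j=0}\max\{y_j,0\}\Big\}.$$

Since $y^T\Sigma y\le1$ implies $y_j\le\bar y_j$, this gives (6). For an optimal $y$, the variable $y^T(p-\tilde a)$ has mean zero and variance at most one under every $\mu\in\mathcal D_2$. It is at least $d(x)$ whenever coverage fails. Cantelli's inequality now gives the bound on $f(x)$. □

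The correlation-certain model of [1] uses instead the inequality $1-f(x)\ge K(x)$ of Kuai et al. [11], where

$$K(x):=\sum_{j\in N}x_j\max_{\ell=1,\dots,n-1}\Big\{\frac{2p_j}{\ell+1}-\frac{\sum_{i\ne j}p_{ij}x_i}{\ell(\ell+1)}\Big\}.$$

Proposition 5 of the 2011 version of [1] states this inequality as an equality, but it is known that it can be strict (see [17]). We show that the loss is unbounded even for two states and the range of probabilities used in [1].

**Proposition 2** *For every $k\ge1$ there are $0.1$-bounded data on $2k$ columns and a selection $x^*$ with $f(x^*)\le93/(93+25k)$, for which $1-K(x)\ge4/29$ for all $x\in\{0,1\}^{2k}$. Furthermore, every valid upper bound on $f(x^*)$ that uses only the data of the selected columns is at least $4/29$.*

**Proof:** Take two equally likely states. The first $k$ columns have conditional probabilities $(0.7,0.3)$, and the others have $(0.9,0.1)$. Then $p_j=1/2$ for all $j$. For $i\neq j$ we have $p_{ij}\ge0.29$, with equality within the first group. Let $x^*$ select the first group.

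Let $\bar a_1$ and $\bar a_2$ be the averages of $\tilde a_j$ over the two groups. The variable $2\bar a_1-\bar a_2$ has conditional mean $1/2$ in both states. It therefore has mean $1/2$ and variance $(4\cdot0.21+0.09)/k=0.93/k$ under every $\mu\in\mathcal D_2$. It is nonpositive when $x^*$ fails, so Cantelli's inequality bounds $f(x^*)$ as claimed.

Now let $\mu'$ produce the zero vector with probability $4/29$, and otherwise independent coordinates with mean $0.58$. Its marginals are $1/2$ and its pairwise probabilities are $0.29$. Under $\mu'$, every selection fails with probability at least $4/29$. Since $K$ is a valid bound for $\mu'$ and is nonincreasing in each $p_{ij}$, the original data satisfy $K(x)\le25/29$ for all $x$. The last assertion holds because $\mu'$ matches the original data on the first group. □

**Example.** With $k=71$ and $\epsilon=0.05$, the selection $x^*$ satisfies the ambiguous covering constraint, while the correlation-certain model has no feasible solution.

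## 3 Constructing Worst-Case Distributions

In this section and the next, we fix $x\ne0$, since for $x=0$ we have $f=1$ and $d=0$. We write $f=f(x)$ and $d=d(x)>0$. Let $z^*$ attain the minimum in (3), and put $v:=z^*-p$.

We first construct a random vector in the solid cube that has an atom at $z^*$, and then round it. The first lemma sets aside a small part $B$ of the covariance for the rounding to supply.

**Lemma 1** *Suppose that $B=\tau I$ with $0\le\tau\le\gamma$, or that $0\preceq B\preceq(\eta^2/8)I$. Then there is a random vector $\Theta$ with mean $p$ and covariance $\Sigma-B$ such that $B_{jj}\le\Theta_j\le1-B_{jj}$ for all $j$.*

**Proof:** See Appendix A. □

An atom at $z^*$ contributes a multiple of $vv^T$ to the covariance. As in the classical extremal construction [12], we make room for it by linear regression. Suppose that $Y$ has mean $p$ and covariance $\Gamma\succ0$, and put

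$$D^2:=v^T\Gamma^{-1}v,\qquad u:=v^T\Gamma^{-1}(Y-p)/D^2.\tag{7}$$

Then $\mathbb Eu=0$, $\mathbb Eu^2=D^{-2}$ and $\mathbb E[u(Y-p)]=D^{-2}v$. Hence, for any scalar $t$,

$$\operatorname{Cov}(Y-tuv)=\Gamma-(2t-t^2)D^{-2}vv^T.\tag{8}$$

The vector $Y-tuv$ may leave the cube. The next lemma brings it back and inserts the atom, under a condition that does not involve $n$.

**Lemma 2** *Let $0<\tau\le1/2$ and $0\le\omega\le\tau/8$. Let $\Theta\in Q_\tau$ and $Z\in\mathbb R^n$ be random vectors with mean $p$ such that $\mathbb E\|Z-\Theta\|_\circ^2\le\tau^2/36$. Then there is a random vector $W$ with mean $p$ and covariance $\operatorname{Cov}Z+\omega vv^T$ that equals $z^*$ on an event of probability $\omega/(1+\omega)$ and lies in $Q_{\tau/8}$ otherwise.*

**Proof:** Define the random variables

$$R:=\|Z-\Theta\|_\circ,\qquad\Lambda:=\min\{2R^2/\tau,\ 2R/\sqrt\tau\},\qquad\lambda:=1-\tau/4+\Lambda.$$

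We first show that

$$p+(Z-p)/\lambda\in Q_{\tau/2}.\tag{9}$$

Fix $j$ and let $b:=1-\tau/2-p_j$. Since $p\in Q_\tau$, we have $\tau/2\le b\le1$ and $1-p_j\le2b$. The arithmetic-geometric mean inequality gives $R\sqrt{2b}\le\tau/4+2R^2b/\tau$, and $2b\ge\tau$ gives $R\sqrt{2b}\le2Rb/\sqrt\tau$. Thus $R\sqrt{2b}\le\tau/4+\Lambda b$, and

$$Z_j-p_j\le b-\tau/2+R\sqrt{2b}\le b-\tau/4+\Lambda b\le\lambda b.$$

This is the upper bound in (9). The lower bound follows in the same way with $b:=p_j-\tau/2$.

The hypothesis on $\mathbb ER^2$ gives $\mathbb E\Lambda\le\tau/18$, $\mathbb E\Lambda^2\le\tau/9$ and $\mathbb E[\Lambda R]\le\tau/18$. Therefore

$$\mathbb E\lambda^2\le(1-\tau/4)^2+2\tau/9\le1-\tau/8\le1/(1+\omega).$$

We may thus define the distribution of a random vector $U$ as follows. For each outcome of $(\Theta,Z)$, place $(1+\omega)\lambda^2$ times its probability at the point $(Z-p)/\lambda$. Place the remaining mass at $0$. Then $p+U\in Q_{\tau/2}$ and $\mathbb E[UU^T]=(1+\omega)\operatorname{Cov}Z$. The mean of $U$ is

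$$r:=(1+\omega)\mathbb E[\lambda(Z-p)]=(1+\omega)\mathbb E[\Lambda(Z-p)].$$

Since $|Z_j-p_j|\le1+R/2$, we have $\|r\|_\infty\le\frac{17}{16}(\frac\tau{18}+\frac\tau{36})\le\frac\tau8$.

With an independent random sign $s$, the vector $U':=U-r+sr$ has mean zero and covariance $(1+\omega)\operatorname{Cov}Z$, and $p+U'\in Q_{\tau/4}$. Independently of $U'$, let $W=z^*$ with probability $\omega/(1+\omega)$, and let $W=p+U'-\omega v$ otherwise. The latter point lies in $Q_{\tau/8}$. Finally, $\mathbb EW=p$ and

$$\operatorname{Cov}W=\frac{\omega}{1+\omega}vv^T+\operatorname{Cov}Z+\frac{\omega^2}{1+\omega}vv^T=\operatorname{Cov}Z+\omega vv^T.\qquad\square$$

Rounding $W$ independently already shows that the conic model is asymptotically exact.

**Proposition 3** *For $\eta$-bounded data,*

*(a) $1/f\le17(1+d^2)/\gamma$;*

*(b) if $\alpha:=6\gamma^{-3/2}/d<1$, then $1/f\le1+d^2/(1-\alpha)$.*

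**Proof:** For $0<\tau<\gamma$, let $\Theta\in Q_\tau$ be given by Lemma 1 with $B=\tau I$. Use (7) with $Y=\Theta$. Since $(1-\tau/\gamma)\Sigma\preceq\Sigma-\tau I\preceq\Sigma$, we have $d^2\le D^2\le d^2/(1-\tau/\gamma)$. Suppose that $t\in(0,1]$ and $\omega$ satisfy

$$\omega=(2t-t^2)/D^2\le\tau/8,\qquad t\|v\|_\circ/D\le\tau/6.\tag{10}$$

By (8), Lemma 2 applied to $Z=\Theta-tuv$ gives $W$ with covariance $\Sigma-\tau I$. Given $W$, draw independent Bernoulli variables $\tilde a_j$ with means $W_j$. This preserves the mean and the off-diagonal covariances, so the distribution of $\tilde a$ is in $\mathcal D_2$. Coverage fails when $W=z^*$, and hence $1/f\le1+1/\omega$.

For (a), take $\tau=\gamma/2$ and $\omega=\tau/(8(1+d^2))$. Then $\omega D^2\le\tau/4$, so the equation in (10) has a solution $t\in(0,\tau/6]$. The second condition in (10) holds because $\|v\|_\circ\le d\le D$ by (5).

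For (b), take $\tau=\alpha\gamma$ and $t=1$. By (5), $\|v\|_\circ/D\le\gamma^{-1/2}/d=\tau/6$. Also $\omega\le d^{-2}=\gamma\tau^2/36\le\tau/8$. □

**Remark.** The order $1/\eta$ in (a) cannot be improved. Two independent selected columns with $p_1=p_2=1-\eta$ have $f=\eta^2$ and $1+d^2=(2-\eta)/\eta$.

## 4 A Sharp Bound on the Error

Proposition 3 leaves an error of order $d$ in $1/f$. In this section, we reduce it to a constant.

**Theorem 1** *Suppose that the data are $\eta$-bounded.*

*(a) If $\delta\in(0,1)$ and $d\ge648\,\delta^{-4}\eta^{-3}$, then*

$$1+d^2\le\frac1f\le1+d^2+\frac1{4(1-\delta)^3\eta^2}.$$

*(b) For an absolute constant $C_0$ and every value of $d$, we have $1+d^2\le1/f\le1+d^2+C_0\eta^{-6}$.*

Independent rounding adds too much variance to the linear form $v^T\Sigma^{-1}\tilde a$. We use a rounding that nearly preserves this form. Such a rounding disturbs the pairwise probabilities, and we remove the disturbance by a telescoping argument.

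### 4.1 A Rounding Procedure

Our building block is the pairwise rounding of Deville and Tillé [6] and Srinivasan [16], with weights.

**Lemma 3** *For $z\in[0,1]^k$ and $g\in\mathbb R^k$ there is a random vector $\zeta$ with $z+\zeta\in\{0,1\}^k$ and $\mathbb E\zeta=0$ such that*

$$\mathbb E[\zeta\zeta^T]\preceq2\operatorname{Diag}\mathbb E[\zeta\zeta^T],\qquad|g^T\zeta|\le\|g\|_\infty,\qquad\mathbb E(g^T\zeta)^2\le\|g\|_\infty^2/4.$$

**Proof:** See Appendix B. □

Assume the hypothesis of Theorem 1(a), and set

$$\sigma:=\frac{\delta^3\eta^2}{18},\qquad\tau:=\frac\sigma2,\qquad\beta:=\frac1{(1-\delta)\eta},\qquad\rho:=\frac1{\delta\eta d}\le\frac\tau{18}.\tag{11}$$

Let $g:=\Sigma^{-1}v$. Then $g^Tv=g^T\Sigma g=d^2$ and $\|g\|^2\le d^2/\gamma$. By the optimality of $z^*$, we have $g_j=0$ whenever $0<z_j^*<1$.

Split the columns into $H:=\{j:|g_j|>\beta\}$ and $J:=N\setminus H$. For $j\in H$,

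$$|v_j|\le1-\eta\le(1-\eta)|g_j|/\beta=(1-\delta)\gamma|g_j|.$$

It follows that $g^Tv_H\le(1-\delta)d^2$ and, by (5), that $\|v_H\|_*\le\gamma^{1/2}\|g\|\le d$. Hence $g^Tv_J\ge\delta d^2$ and $\|v_J\|_*\le2d$. Define

$$h:=v_J/(g^Tv_J),\qquad T:=I-hg_H^T.$$

Then $h$ is supported on $J$, and

$$g^Th=1,\qquad\|h\|_\infty\le\frac1{\delta d^2},\qquad\|h\|_*\le\frac2{\delta d},\qquad\|g\|\,\|h\|_\infty\le\rho.\tag{12}$$

We round a point $z\in Q_{\tau/8}\cup\{z^*\}$ in three steps.

1. Round the coordinates in $H$ by Lemma 3 with weights $(g_j)_{j\in H}$. Call the displacement $\zeta_H$.
2. Subtract $(g^T\zeta_H)h$ from the current point.
3. Round the coordinates in $J$ by Lemma 3 with weights $(g_j)_{j\in J}$. Call the displacement $\zeta_J$.

Step 2 moves only the coordinates in $J$, each by at most $\rho\le\tau/8$. So for $z\in Q_{\tau/8}$ the point stays in the cube. For $z=z^*$, the coordinates in $H$ are already integral, so Steps 1 and 2 do nothing. Step 3 leaves integral coordinates unchanged, and the output then lies in $F(x)$.

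With $\zeta:=\zeta_H+\zeta_J$, the output is $z+T\zeta\in\{0,1\}^n$, and $g^TT\zeta=g^T\zeta_J$. Suppose now that the input is a random vector $W\in Q_{\tau/8}\cup\{z^*\}$, and let $B:=\mathbb E[\zeta\zeta^T]$. We have $\mathbb E[\zeta_H\mid W]=0$ and $\mathbb E[\zeta_J\mid W,\zeta_H]=0$. Hence the output has mean $\mathbb EW$ and covariance $\operatorname{Cov}W+TBT^T$, and Lemma 3 gives

$$B_{ij}=0\ \ (i\in H,\ j\in J),\qquad0\preceq B\preceq2\operatorname{Diag}B,\qquad g^TTBT^Tg\le\beta^2/4.\tag{13}$$

### 4.2 Matching the Pairwise Probabilities

**Proof of Theorem 1:** The lower bounds are Proposition 1. For the upper bound in (a), call a symmetric matrix $B$ *admissible* if it satisfies (13) and every diagonal entry of $TBT^T$ equals $\sigma$. Admissible matrices exist. Indeed, we obtain one by rounding the constant vector $(\tau_0,\dots,\tau_0)\in Q_{\tau/8}$, where $\tau_0(1-\tau_0)=\sigma$. Put

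$$\phi:=\Big(1+d^2+\frac{\beta^2}{4(1-\delta)}\Big)^{-1}.$$

**Claim 1** *For every admissible $B$ there are an admissible $B'$ and a distribution on $\{0,1\}^n$ with mean $p$ and covariance $\Sigma-TBT^T+TB'T^T$ that gives $F(x)$ probability at least $\phi$.*

To prove the claim, let $C:=TBT^T$ and $\Gamma:=\Sigma-C$.

*Step 1: Bounds on $B$ and $C$.* Since $h$ is supported on $J$ and $B$ is block diagonal,

$$\sigma=C_{jj}=B_{jj}+h_j^2\,g_H^TBg_H\qquad\forall\,j\in N.$$

Thus $B_{jj}\le\sigma$, and (13) gives $B\preceq2\sigma I\preceq(\eta^2/8)I$. Substituting this back and using (12), we get $B_{jj}\ge\sigma(1-2\rho^2)\ge\tau$.

If $y^T\Sigma y=1$, then by (12)

$$\|T^Ty\|\le\|y\|+\|g\|\,|h^Ty|\le\gamma^{-1/2}(1+2/\delta)\le3/(\delta\eta).$$

So $y^TCy\le18\sigma/(\delta\eta)^2=\delta$. That is, $0\preceq C\preceq\delta\Sigma$, and in particular $\Gamma\succ0$.

Apply the inequalities $1\le(1-t)^{-1}\le1+t/(1-\delta)$, valid for $t\in[0,\delta]$, to the eigenvalues of $\Sigma^{-1/2}C\Sigma^{-1/2}$. For $D^2=v^T\Gamma^{-1}v$, this yields

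$$d^2\le D^2\le d^2+\frac{g^TCg}{1-\delta}\le\frac1\phi-1.\tag{14}$$

*Step 2: A random vector with covariance $\Gamma$.* By Step 1 and Lemma 1, there is $\Theta\in Q_\tau$ with mean $p$ and covariance $\Sigma-B$. For $y\perp h$ we have $T^Ty=y$, so $\Sigma-B$ and $\Gamma$ agree as bilinear forms on $h^\perp$.

Let $b:=\Gamma^{-1}h/(h^T\Gamma^{-1}h)$. Then $b^Th=1$, and $y^T\Gamma b=0$ for all $y\perp h$. With an independent random sign $s$, define

$$e:=s\,(b^T\Gamma b)^{1/2}-b^T(\Theta-p),\qquad Y:=\Theta+eh.$$

The vector $Y$ has mean $p$, and $y^TY=y^T\Theta$ for $y\perp h$. Moreover, $b^T(Y-p)=s(b^T\Gamma b)^{1/2}$ is independent of $\Theta$. Since $h^\perp$ and $b$ span $\mathbb R^n$, we conclude that $\operatorname{Cov}Y=\Gamma$.

As $g^Th=1$, we can also write $e=g^T(Y-p)-g^T(\Theta-p)$. Both terms have mean zero and variance at most $g^T\Sigma g=d^2$. Therefore $(\mathbb Ee^2)^{1/2}\le2d$.

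*Step 3: Inserting the atom and rounding.* Define $u$ by (7), and let $Z:=Y-uv$ and $\omega:=D^{-2}$. By (8), $\operatorname{Cov}Z=\Gamma-\omega vv^T$. Since $Z-\Theta=eh-uv$, the estimates (5), (11), (12) and (14) give

$$\big(\mathbb E\|Z-\Theta\|_\circ^2\big)^{1/2}\le\frac1\eta\Big(\frac{2d}{\delta d^2}+\frac1d\Big)\le3\rho\le\frac\tau6.$$

Also $\omega\le d^{-2}\le\rho\le\tau/8$. Lemma 2 now provides $W\in Q_{\tau/8}\cup\{z^*\}$ with mean $p$ and covariance $\Gamma$. By (14), it equals $z^*$ with probability at least $1/(1+D^2)\ge\phi$.

Round $W$ as in Section 4.1. The output has mean $p$ and covariance $\Sigma-C+TB'T^T$, where $B'$ satisfies (13). It lies in $F(x)$ with probability at least $\phi$. Being a 0-1 vector with mean $p$, it has the variances $\Sigma_{jj}$. This forces $(TB'T^T)_{jj}=C_{jj}=\sigma$, so $B'$ is admissible. The claim is proved.

Start from an admissible $B_0$ and apply Claim 1 repeatedly, obtaining matrices $B_1,B_2,\dots$ and distributions $\mu_1,\mu_2,\dots$. The average of $\mu_1,\dots,\mu_k$ gives $F(x)$ probability at least $\phi$. It has mean $p$ and covariance

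$$\Sigma+\frac1k\,T(B_k-B_0)T^T.$$

Since $0\preceq B_k\preceq2\sigma I$, this covariance tends to $\Sigma$. The distributions on $\{0,1\}^n$ form a compact set, so the averages have a limit point. That limit point belongs to $\mathcal D_2$ and shows that $f\ge\phi$. This proves (a).

For (b), append $k:=\lceil(10368\,\eta^{-3})^2\rceil$ selected columns with conditional probability $1/2$ in every state. The enlarged data are $\eta$-bounded, and $d^2$ increases by exactly $k$. The value of $f$ does not increase, because any distribution matching the enlarged data has a marginal in $\mathcal D_2$. Part (a) with $\delta=1/2$ applies to the enlarged data and gives $1/f\le1+d^2+k+2\eta^{-2}$. □

### 4.3 Optimality of the Constant

The largest error is already approached by independent identical columns. The calculation below uses the Dawson–Sankoff inequality [5].

**Proposition 4** *Fix $\eta\in(0,1/2]$. Let $\Delta_\eta(t)$ be the supremum of $1/f(x)-1-d(x)^2$ over all $n$, all $\eta$-bounded data and all $x$ with $d(x)\ge t$. Then*

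$$\lim_{t\to\infty}\Delta_\eta(t)=\frac1{4\eta^2}.$$

**Proof:** The function $\Delta_\eta$ is nonincreasing, and Theorem 1(a) with $\delta\to0$ bounds its limit from above.

For the lower bound, let $n$ be even. Let $r\le1-\eta$ be the largest number for which $b:=1+(n-1)r$ belongs to $\mathbb Z+\frac12$. Then $r\ge1/2$, and $q:=1-r$ tends to $\eta$ as $n\to\infty$. Take $n$ independent selected columns with mean $r$, so that $1+d^2=1+nr/q=b/q$.

The quantity $(\sum_j\tilde a_j-b)^2-1/4$ is nonnegative and equals $b^2-1/4$ when coverage fails. Under every $\mu\in\mathcal D_2$, its mean is $nrq+q^2-1/4=qb-1/4$. Hence, for large $n$,

$$\frac1f-1-d^2\ge\frac{b^2-1/4}{qb-1/4}-\frac bq=\frac{b-q}{4q(qb-1/4)}.$$

As $n\to\infty$, we have $d\to\infty$ and the right-hand side tends to $1/(4\eta^2)$. □

**Remark.** Asymptotic exactness fails if conditional probabilities may vanish. Select two groups, of $k$ and $2$ columns. In a state of probability $1-t$, the first group has conditional probabilities $1/2$ and the second has $0$. In the other state the roles are reversed. The matrix $\Sigma+pp^T$ is block diagonal, and

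$$\frac1{1+d^2}=1-p^T(\Sigma+pp^T)^{-1}p=\frac{1-t}{k+1}+\frac t3.$$

Under any $\mu\in\mathcal D_2$, the two groups never cover the row simultaneously. The first covers it with probability at least $(1-t)k/(k+1)$, by the Gallot–Kounias bound. The second covers it with probability exactly $3t/4$. So $f\le(1-t)/(k+1)+t/4$. With $t=k^{-1/2}$ and $k\to\infty$, we get $d\to\infty$ and $\limsup f\cdot(1+d^2)\le3/4$.

## 5 Consequences for Set Covering

Let $z^A(\epsilon)$ be the optimal value of (1). Let $z^C(\epsilon)$ be the optimal value when each constraint $f_i(x)\le\epsilon_i$ is replaced by the system (6) for row $i$, with $\kappa=(1/\epsilon_i-1)^{1/2}$. This model has $2n$ continuous variables, $2n+1$ linear inequalities and one conic constraint per row. Its input is the marginal and pairwise data alone, so neither $\eta$ nor the mixture is needed. An infeasible problem has value $+\infty$.

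**Corollary 1** *Suppose that the data of every row are $\eta$-bounded, and let $\epsilon_i':=\epsilon_i/(1+\Delta\epsilon_i)$ with $\Delta=C_0\eta^{-6}$. Then every selection feasible for the conic model is feasible for (1), and*

$$z^A(\epsilon)\le z^C(\epsilon)\le z^A(\epsilon').$$

*The same holds for any $\Delta>1/(4\eta^2)$, provided that all $\epsilon_i$ are below a positive threshold depending only on $\eta$ and $\Delta$.*

**Proof:** Feasibility and the first inequality follow from Proposition 1. If $f_i(x)\le\epsilon_i'$, then Theorem 1(b) gives $1+d_i(x)^2\ge1/\epsilon_i'-\Delta=1/\epsilon_i$, so (6) has a solution. For the last assertion, $f_i(x)\le\epsilon_i'$ implies $1+d_i(x)^2\ge1/\epsilon_i-C_0\eta^{-6}$. When $\epsilon_i$ is small, we may therefore apply Theorem 1(a) with $\delta$ defined by $4(1-\delta)^3\eta^2\Delta=1$. □

**Remark.** Theorem 1 also measures the loss that no formulation can avoid. Suppose that $x$ selects $k$ columns. Evaluating (3) at $z_j=(1-x_j)p_j$ and using (5) gives $d(x)^2\le k(1-\eta)/\eta$. Hence $f(x)\le\epsilon$ requires

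$$k\ge\frac\eta{1-\eta}\Big(\frac1\epsilon-1-C_0\eta^{-6}\Big)$$

for all $\eta$-bounded data. Under the mixture itself, any $\lceil\eta^{-1}\log(1/\epsilon)\rceil$ columns fail with probability at most $\epsilon$.

## References

[1] S. Ahmed and D. J. Papageorgiou. Probabilistic set covering with correlations. Technical report, Georgia Institute of Technology, July 2011. Revised version in *Operations Research*, 61:438–452, 2013.

[2] I. Benjamini, O. Gurel-Gurevich, and R. Peled. On $k$-wise independent distributions and Boolean functions. arXiv:1201.3261, 2012.

[3] D. Bertsimas and I. Popescu. Optimal inequalities in probability theory: a convex optimization approach. *SIAM Journal on Optimization*, 15:780–804, 2005.

[4] G. C. Calafiore and L. El Ghaoui. On distributionally robust chance-constrained linear programs. *Journal of Optimization Theory and Applications*, 130:1–22, 2006.

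[5] D. A. Dawson and D. Sankoff. An inequality for probabilities. *Proceedings of the American Mathematical Society*, 18:504–507, 1967.

[6] J.-C. Deville and Y. Tillé. Unequal probability sampling without replacement through a splitting method. *Biometrika*, 85:89–101, 1998.

[7] S. Gallot. A bound for the maximum of a number of random variables. *Journal of Applied Probability*, 3:556–558, 1966.

[8] P. Kaski, H. Mannila, and C. K. Mohapatra. Optimal union probability interval is NP-hard. arXiv:2605.03556, 2026.

[9] E. G. Kounias. Bounds for the probability of a union, with applications. *Annals of Mathematical Statistics*, 39:2154–2158, 1968.

[10] J.-L. Krivine. Constantes de Grothendieck et fonctions de type positif sur les sphères. *Advances in Mathematics*, 31:16–30, 1979.

[11] H. Kuai, F. Alajaji, and G. Takahara. A lower bound on the probability of a finite union of events. *Discrete Mathematics*, 215:147–158, 2000.

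[12] A. W. Marshall and I. Olkin. Multivariate Chebyshev inequalities. *Annals of Mathematical Statistics*, 31:1001–1014, 1960.

[13] R. Peled, A. Yadin, and A. Yehudayoff. The maximal probability that $k$-wise independent bits are all 1. *Random Structures & Algorithms*, 38:502–525, 2011.

[14] I. Pitowsky. Correlation polytopes: their geometry and complexity. *Mathematical Programming*, 50:395–414, 1991.

[15] A. K. Ramachandra and K. Natarajan. Tight probability bounds with pairwise independence. *SIAM Journal on Discrete Mathematics*, 37:516–555, 2023.

[16] A. Srinivasan. Distributions on level-sets with applications to approximation algorithms. In *42nd IEEE Symposium on Foundations of Computer Science*, pages 588–597, 2001.

[17] J. Yang, F. Alajaji, and G. Takahara. On bounding the union probability using partial weighted information. arXiv:1506.08331, 2015.

[18] Y. Zhang, R. Jiang, and S. Shen. Ambiguous chance-constrained binary programs under mean-covariance information. *SIAM Journal on Optimization*, 28:2922–2944, 2018.

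## Appendix A

**Proof of Lemma 1:** Let $\tau_j\in[0,1/2]$ solve $\tau_j(1-\tau_j)=B_{jj}$, so that $B_{jj}\le\tau_j\le2B_{jj}$. It suffices to find a random vector $\theta'$ with mean $p$ such that $\tau_j\le\theta_j'\le1-\tau_j$ for all $j$ and $\operatorname{Cov}(\theta_i',\theta_j')=\Sigma_{ij}-B_{ij}$ for $i\ne j$.

Indeed, given $\theta'$, draw independent $\Theta_j\in\{\tau_j,1-\tau_j\}$ with means $\theta_j'$. This preserves the mean and the off-diagonal covariances. Since $\Theta_j(1-\Theta_j)=B_{jj}$, we also have $\operatorname{Var}\Theta_j=p_j(1-p_j)-B_{jj}$.

If $B=\tau I$ with $\tau\le\gamma$, then $\tau_j\le\eta$, and we take $\theta'=\theta$.

If $0\preceq B\preceq(\eta^2/8)I$, we use the sine transformation familiar from Krivine [10]. Both $B$ and $\operatorname{Diag}B$ lie between $0$ and $(\eta^2/8)I$, so

$$A:=-4\eta^{-2}(B-\operatorname{Diag}B)\quad\text{satisfies}\quad\|A\|\le1/2.$$

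Let $G$ have entries $G_{ij}=\sin(\pi A_{ij}/2)$. By Schur's inequality, the spectral norm is submultiplicative for entrywise products. Expanding the sine in its power series therefore gives $\|G\|\le\sinh(\pi/4)<1$. So $I+G$ is a correlation matrix.

Let $s$ be the vector of signs of a centered Gaussian vector with covariance $I+G$, independent of $\theta$. Then $\mathbb Es=0$, and Sheppard's formula gives $\mathbb E[s_is_j]=\frac2\pi\arcsin G_{ij}=A_{ij}$ for $i\ne j$. Thus $\theta':=\theta+\frac\eta2s$ has the required mean and covariances. It lies in $Q_{\eta/2}$, which suffices because $\tau_j\le\eta^2/4\le\eta/2$. □

## Appendix B

**Proof of Lemma 3:** Start at $z$. While the current point has two fractional coordinates, choose a nonzero direction that is supported on these two coordinates and is orthogonal to $g$. The line through the current point in this direction meets the cube in a segment. Move to one of its two endpoints, with probabilities that make the expected displacement zero. Each move makes at least one more coordinate integral. If a single fractional coordinate remains, round it to $0$ or $1$ with expected displacement zero. Let $\zeta$ be the total displacement.

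Only the final single-coordinate move can change the inner product with $g$. That move has length at most $1$ and conditional variance at most $1/4$, which proves the two bounds on $g^T\zeta$.

Each increment $\xi$ has at most two nonzero entries, so $\xi\xi^T\preceq2\operatorname{Diag}(\xi\xi^T)$. The increments are martingale differences, and hence $\mathbb E[\zeta\zeta^T]$ is the sum of the matrices $\mathbb E[\xi\xi^T]$. Summing the inequalities completes the proof. □
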